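# Combinatorial Ski Rental with Item-Specific Horizons: Exact Ratios and Sharp Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. gave an optimal algorithm for *Combinatorial Ski Rental* (CSR) without upgrading, when all items are needed for the same unknown time. We determine what can be guaranteed when each item has its own horizon. With submodular prices, additive rents and $k$ distinct horizons, the optimal randomized ratio in the worst case over instances is exactly $R_k$, where

$$R_0=1,\qquad R_{k+1}=R_k\,e^{1/R_k}.$$

The optimal deterministic ratio is $D_k$, where $D_0=2$ and $D_{k+1}=D_k^2/(D_k-1)$. In each case one algorithm attains the bound for all $k$ at once. For $m$ items with equal rents and arbitrary horizons, the optimal ratio is $(\tfrac12+o(1))\ln m/\ln\ln m$ for submodular prices and $(1+o(1))\ln m/\ln\ln m$ for subadditive prices, with or without randomization. Finally, an error-free prediction of all $k$ departure dates lowers the optimal ratio only from $R_k=k+\tfrac12\ln k+O(1)$ to $k$.

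## 1 Introduction

Rent-or-buy decisions often involve many resources that are cheaper to buy together. Li et al. [1] model this by the CSR problem. Items can be rented at additive rates or bought in bundles at a submodular price, and an earlier purchase earns no credit toward a later one. Their algorithm SOAC is optimal on every instance, and their algorithm LA-SOAC uses a prediction of the horizon.

Both algorithms rely on all items being needed for the same length of time. The player then learns nothing until the season ends, so it can choose its sequence of bundles, or *purchase path*, in advance. A company that licenses a software suite, however, may retire the applications one by one. We ask how far the guarantees of [1] extend to such demand.

**Prior work.** Zhang and Conitzer [2] allow demand to change over time and obtain the ratio $e/(e-1)$ when purchases can be upgraded. They also rule out constant ratios for general demand when their assumptions are relaxed. Our concern is the exact ratio between their setting and that of [1].

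With one horizon, CSR is closely related to non-additive multislope ski rental, whose worst-case ratio is $e$ for randomized algorithms [3, 4] and $4$ for deterministic ones [5]. The case $k=1$ below is essentially these results. Individual horizons appear in multi-agent ski rental [6], where the only prices are a single price and a group price and the ratio stays constant. Appendix A discusses further connections.

**Contributions.** We first determine the exact worst-case ratio for every number $k$ of distinct horizons (Theorem 1). The lower bounds use unit rents and coverage prices, and all items are needed from the start. Allowing upgrades would reduce the ratio on the same inputs to $e/(e-1)$.

We then determine the dependence on the number of equal-rent items, including the leading constant (Theorem 2). Submodular prices are easier than subadditive ones by a factor that tends to exactly two. Corollary 1 gives the order of the ratio for arbitrary rents.

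Last, we show that horizon predictions of the kind used by LA-SOAC cannot restore a constant ratio, even if every departure date is predicted correctly (Theorem 3).

| Distinct horizons | 1 | 2 | 3 | $k$ |
|---|---|---|---|---|
| Deterministic | $4$ | $16/3$ | $256/39$ | $k+\ln k+O(1)$ |
| Randomized | $e$ | $e^{1+1/e}\approx3.927$ | $\approx5.066$ | $k+\frac12\ln k+O(1)$ |
| Dates known | $1$ | $2$ | $3$ | $k$ |

**Algorithmic ideas and technical novelty.** Between departures, CSR behaves like online bidding [7]. A departure can make every earlier purchase useless while adding almost nothing to the offline cost. The player must then bid afresh with its past spending as a debt. We solve bidding with a debt exactly, and iterating the solution gives the two recurrences.

For Theorem 2 we track the rate at which the player pays rent. While the offline cost grows slowly, concavity forces this rate to fall by a large factor in each phase. Submodularity yields a second factor of about the same size, which halves the number of phases.

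## 2 Problem Statement

### 2.1 CSR with item-specific horizons

A *setup* consists of items $\mathcal M=\{1,\dots,m\}$, rental rates $g_i>0$ and a price function $f$. The player knows the setup. Write $g(S)=\sum_{i\in S}g_i$.

**Assumption 1 (Prices).** *The function $f$ is monotone and subadditive, $f(\emptyset)=0$, and $f(S)>0$ for $S\ne\emptyset$.*

This includes the submodular prices of [1], once free items are removed. We say explicitly when submodularity is needed.

Item $i$ has an unknown horizon $T_i>0$. It is *active* during $[0,T_i)$ and *departs* at $T_i$. Let $k$ be the number of distinct horizons, so that the model of [1] is $k=1$. The *rent spread* is $W=g(\mathcal M)/\min_i g_i$. For equal rents, $W=m$.

### 2.2 Online formulation

At time $t$ the player knows the past and the active set $A_t=\{i:T_i>t\}$. It may buy any set $S$ of unowned items for $f(S)$. It pays rent at rate $g_i$ for each active item $i$ that it does not own. An algorithm is $\alpha$-competitive on a class of inputs if its expected cost is at most $\alpha\,\mathrm{OPT}$ on each of them. The adversary is oblivious.

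We use continuous time, but the results also hold for whole days as in [1]. A daily algorithm can simulate a continuous one and move each purchase to the start of its day, at no extra cost. Conversely, all horizons in our lower bounds are rational, and scaling prices and time by a common factor makes them integers.

### 2.3 Offline optimal structure

By subadditivity, one purchase at time zero suffices offline:

$$\mathrm{OPT}(T)=\min_{S\subseteq\mathcal M}\Big\{f(S)+\sum_{i\notin S}g_iT_i\Big\}.\tag{1}$$

Let $V(t)$ be the optimum for the truncated horizons $\min\{T_i,t\}$. It is continuous, nondecreasing and at most $\mathrm{OPT}$. Up to time $t_*=\min_i f(\{i\})/g(\mathcal M)$, renting everything costs exactly $V(t)$.

For $s\ge0$, let $P_t(s)$ be the optimum when the items of $A_t$ have horizon $s$ and the others keep their true horizons. The player knows $P_t$ at time $t$. By (1), it is continuous, concave and nondecreasing, and $P_t(t)=V(t)$.

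## 3 Competitive Algorithms and Lower Bounds

### 3.1 Bids

**Definition 1 (Bid).** *A bid $B>V(t)$ placed at time $t$ has expiry $\theta=\sup\{s\ge t:P_t(s)\le B\}$. If $\theta<\infty$, let $S$ be an optimal set for $P_t(\theta)=B$. Otherwise let $S\supseteq A_t$ be optimal for $P_t(s)$ for all large $s$. To place the bid is to buy the unowned part of $S$.*

**Lemma 1.** *The price paid for a bid, plus the rent during $[t,\theta)$, is at most $B$. If $\theta<\infty$ and no item departs in $(t,\theta)$, then $V(\theta)=B$.*

*Proof.* The price is at most $f(S)$. If $\theta=\infty$, then $f(S)\le B$ and no rent is due. Otherwise the rent is at most $\theta g(A_t\setminus S)$, and the sum is at most $P_t(\theta)=B$. Without departures, $V(\theta)=P_t(\theta)$. ∎

### 3.2 The algorithms

Define

$$R_0=1,\quad R_{j+1}=R_je^{1/R_j},\qquad D_0=2,\quad D_{j+1}=\frac{D_j^2}{D_j-1}.$$

Both sequences increase by at least one per step. More precisely,

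$$R_{j+1}-R_j=1+\frac1{2R_j}+O(R_j^{-2}),\qquad D_{j+1}-D_j=1+\frac1{D_j-1}.$$

Summing shows that both are $j+O(\log j)$. Substituting this back gives $R_k=k+\frac12\ln k+O(1)$ and $D_k=k+\ln k+O(1)$.

The first algorithm restarts after each departure and raises its bids more slowly each time.

> **Algorithm 1 (Restarted bidding)**
>
> 1. Rent everything until $\tau_0=t_*$. The later departure times $\tau_1<\tau_2<\cdots$ define epochs $[\tau_{j-1},\tau_j)$.
> 2. At the start of epoch $j$, set $x=V(\tau_{j-1})$ and define $y_0,y_1,\dots$ as follows.
>    - Randomized version: draw $U$ uniformly from $(0,1]$ and set $y_n=x\,e^{(n+U)/R_{j-1}}$.
>    - Deterministic version: set $y_n=x\,\big(D_{j-1}/(D_{j-1}-1)\big)^{n+1}$.
> 3. Bid $y_0$. If $y_n$ expires within the epoch, bid $y_{n+1}$ at its expiry.

When departures are frequent, restarting after each one is too expensive. The second algorithm waits until it has used up a budget.

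> **Algorithm 2 (Budgeted bidding), with parameter $0<\varepsilon\le\frac12$**
>
> 1. Rent everything until $t_1=t_*$.
> 2. At the start $t_j$ of phase $j$, set $v_j=V(t_j)$ and bid $(1+\varepsilon)v_j$.
> 3. Start phase $j+1$ as soon as the price and rent paid in phase $j$ total $(1+2\varepsilon)v_j$.

Both algorithms stop when no item is active.

### 3.3 Theoretical results

**Theorem 1 (Exact ratios).** *For every $k\ge1$, on inputs with at most $k$ distinct horizons, Algorithm 1 is $R_k$-competitive in its randomized version and $D_k$-competitive in its deterministic version.*

*Conversely, for every $k\ge1$ and $\delta>0$, there is a setup with submodular prices and unit rents on which every randomized algorithm has ratio at least $R_k-\delta$ over inputs with $k$ horizons. The same holds for deterministic algorithms with $D_k-\delta$.*

Algorithm 1 does not use $k$, whereas the lower bounds allow the player to know it. The main step is an exact bound for bidding with a debt.

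A *bid list for $Z>1$* is a finite sequence $1\le y_1<\dots<y_r$ with $y_r\ge Z$. For $x\in[1,Z]$, its cost $c(x)$ is the sum of its entries up to and including the first that is at least $x$. For $u\ge0$, put

$$\varphi(u)=\begin{cases}e,&u\le1,\\ ue^{1/u},&u\ge1,\end{cases}\qquad\psi(u)=\begin{cases}4,&u\le2,\\ u^2/(u-1),&u\ge2.\end{cases}$$

**Lemma 2 (Bidding with a debt).** *Let $u\ge0$ and $\alpha>1$.*

*(a) If $\alpha<\varphi(u)$, there is a $Z$ such that every finitely supported random bid list for $Z$ satisfies $u+\mathbb E\,c(x)>\alpha x$ for some $x\in[1,Z]$.*

*(b) If $\alpha<\psi(u)$, the same holds for deterministic bid lists.*

Appendix B proves the lemma. Appendix C chains $k$ such games inside one CSR setup and proves Theorem 1. Those setups have many items, and the next theorem shows how many a large ratio requires when rents are equal.

**Theorem 2 (Sharp dependence on size).** *Let $\sigma=\frac12$ for submodular prices and $\sigma=1$ for subadditive prices. As $W\to\infty$, Algorithm 2 with $\varepsilon=1/\ln\ln W$ has ratio at most*

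$$(\sigma+o(1))\,\frac{\ln W}{\ln\ln W}$$

*on all inputs. In each price class, there are setups with at most $m$ unit-rent items on which every randomized algorithm has ratio at least $(\sigma-o(1))\ln m/\ln\ln m$.*

The lower bounds come from two constructions.

**Lemma 3 (Fixed fee).** *Let $k\ge1$ and $N\ge2$ be integers. There is a submodular setup with at most $(N^2+1)^k$ unit-rent items and a distribution of inputs such that $\mathrm{OPT}\le1+2k/N$ always, while every online algorithm has expected cost at least $k$. All these inputs have the same $k$ departure dates and the same number of departures on each date.*

**Lemma 4 (Tree).** *Let $k\ge1$ and $C\ge2$ be integers. There is a subadditive setup with at most $(C^2k+1)^k$ unit-rent items and a distribution of inputs such that $\mathrm{OPT}\le1+2/C$ always, while every online algorithm has expected cost at least $(1-1/C)k$.*

Appendix D proves both lemmas and Theorem 2. Appendix E adds a standard threshold argument to obtain the following.

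**Corollary 1.** *Consider inputs with at most $k$ horizons, at most $m$ items and rent spread at most $W$, where $W\ge16$. The optimal worst-case ratio is*

$$\Theta\Big(\min\Big\{k,\ \sqrt m,\ \frac{\ln W}{\ln\ln W}\Big\}\Big).$$

*This holds for both price classes, with or without randomization.*

**Example 1 (Purchase paths fail with two horizons).** SOAC draws a partition of $\mathcal M$ in advance and buys only whole parts. Any algorithm of this form can be forced to ratio $\sqrt m/3$, even if it chooses the order and times of its purchases adaptively.

Take $m=h^2$ unit-rent items and $f(S)=h+|S|$ for $S\ne\emptyset$. Independently give each item horizon $h+m$ with probability $1/h$, and horizon $1/m$ otherwise. Then $\mathbb E\,\mathrm{OPT}\le2h+1$. A part of size $p$ contains a long-lived item with probability at least $1-e^{-p/h}\ge p/(p+h)$. In that case it costs at least $h+p$, whether or not it is bought. The expected cost is therefore at least $m$, and the ratio is at least $h^2/(2h+1)\ge h/3$. Randomized Algorithm 1 has ratio below $3.93$ on the same inputs.

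## 4 Limits of Learning-Augmented Algorithms

LA-SOAC receives a prediction of the date on which the season ends. With several horizons, one could predict every departure date, or the whole demand curve $t\mapsto|A_t|$.

**Theorem 3.** *If the $k$ departure dates are given in advance, a deterministic algorithm is $k$-competitive. No randomized algorithm has a smaller worst-case ratio, even with submodular prices, unit rents and exact knowledge of the demand curve.*

*Proof.* Let the dates be $t_1<\dots<t_k$, and put $t_0=0$. At time $t_{j-1}$ the player knows the optimization problem defining $V(t_j)$, and it buys the unowned part of an optimal set. Its cost during $[t_{j-1},t_j)$ is at most $V(t_j)\le\mathrm{OPT}$. For the lower bound, let $N\to\infty$ in Lemma 3. ∎

Thus every algorithm whose prediction is a function of the demand curve has worst-case consistency at least $k$, whatever its robustness. To do better, a prediction must carry information about which items remain.

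## 5 Conclusion

Without upgrading, the constant ratio of CSR depends on the number of distinct horizons being bounded. Each additional horizon adds slightly more than one to the worst-case ratio, by an amount given exactly by the recurrences for $R_k$ and $D_k$. With equal rents, the number of items caps the ratio at $(\frac12+o(1))\ln m/\ln\ln m$ for submodular prices. Our bounds are worst-case over setups. Efficiently computing an optimal adaptive strategy for a given setup remains open.

# Appendix

## A Related work

Two-level ski rental [13], like [6], allows demand to vary across items and has a constant ratio. Its only discounted bundle is the set of all items.

Several of our tools have earlier sources. Geometric bids with a random offset are standard [3, 7]. Instances with rapidly decreasing rental rates appear in [4, 5], and reading record purchase prices as bids is the idea of Meng's reduction [5]. We add the hidden copies that force restarts and the exact analysis of the debt.

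Describing a randomized bidder by one monotone function is related to the bidding functions of [8]. Linear recurrences like the one in Lemma 2(b) are standard in deterministic bidding; see [9]. The random tree path in Lemma 4, the threshold in Appendix E and the random subset in Example 1 adapt familiar arguments from online and universal set cover; see [10, 11]. The uncrossing step in Appendix D.1 is the usual monotonicity of submodular minimizers [12]. All the facts we use are proved below.

## B Proof for Lemma 2

### B.1 Randomized lists

Suppose the conclusion fails. Then for every integer $n\ge1$ there is a random list for $Z=(2\alpha)^{2n}+1$ with $u+\mathbb E\,c(x)\le\alpha x$ on $[1,Z]$.

Let $\mu(I)$ be the expected number of bids in a set $I$. For $t>0$ up to the total mass of $\mu$, define

$$q(t)=\min\{y:\mu([1,y])\ge t\},\qquad H(t)=u+\int_0^tq(s)\,ds.$$

The function $q$ is a nondecreasing step function with $q\ge1$.

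The bids counted in $c(x)$ are those below $x$ and one more. Their expected counting measure is a submeasure of $\mu$ of mass $\mu([1,x))+1$. Among submeasures of a given mass, the lowest part of $\mu$ has the least first moment. Hence

$$H\big(\mu([1,x))+1\big)\le u+\mathbb E\,c(x)\le\alpha x.$$

Taking $x=1$ gives $H(1)\le\alpha$. If $q(t)<Z$, letting $x\downarrow q(t)$ shows that $H(t+1)$ is defined and

$$H(t+1)\le\alpha q(t).\tag{2}$$

By monotonicity, $q(\frac12)\le2H(1)\le2\alpha$. Similarly, $q(t+\frac12)\le2H(t+1)\le2\alpha q(t)$ whenever $q(t)<Z$. Induction gives $q(n)\le(2\alpha)^{2n}<Z$, so (2) holds on $(0,n]$.

Define $\lambda_0=0$ and $\lambda_{r+1}=e^{\lambda_r}/\alpha$. This sequence is increasing and does not depend on $n$. We claim that, for $0\le r\le n$,

$$H'/H\ge\lambda_r\quad\text{almost everywhere on }(0,n+1-r].$$

This is clear for $r=0$. If it holds for some $r<n$, then $H(t+1)\ge e^{\lambda_r}H(t)$ for $0<t\le n-r$. Since $H'=q$ almost everywhere, (2) gives the claim for $r+1$.

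Take $r=n$. Since $H(\frac12)\ge\frac12$ and $H(0)=u$,

$$\alpha\ge H(1)\ge\max\{\tfrac12e^{\lambda_n/2},\ ue^{\lambda_n}\}.$$

This holds for every $n$, so $\lambda_n$ has a finite positive limit $\lambda$. It satisfies $e^\lambda=\alpha\lambda$ and $u\le\alpha e^{-\lambda}=1/\lambda$. Thus $\alpha=ve^{1/v}$ for $v=1/\lambda\ge u$. The function $ve^{1/v}$ decreases on $(0,1]$ and increases afterwards. Hence $\alpha\ge\varphi(u)$, a contradiction.

### B.2 Deterministic lists

Suppose that for every $n$ some list for $Z=\alpha^n+1$ satisfies $u+c(x)\le\alpha x$ on $[1,Z]$. Put $H_i=u+y_1+\dots+y_i$. Taking $x=1$ gives $H_1\le\alpha$. If $y_i<Z$, letting $x\downarrow y_i$ gives $H_{i+1}\le\alpha y_i$. Inductively $y_i\le\alpha^i<Z$ for $i\le n$, so

$$H_{i-1}\le H_i-H_{i+1}/\alpha\qquad(1\le i\le n).\tag{3}$$

Set $p_0=1$ and $p_{r+1}=1-1/(\alpha p_r)$. We claim that $H_{n-r}\le p_rH_{n-r+1}$ for $0\le r\le n$. This holds for $r=0$. If it holds for some $r<n$, then $p_r>0$ because $H_{n-r}>0$, and (3) gives it for $r+1$. In particular, $u=H_0\le\alpha p_n$.

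As $n$ is arbitrary, all $p_r$ are positive, and hence all exceed $1/\alpha$. They decrease to a limit $p\in(0,1)$ with $\alpha p(1-p)=1$. Put $v=\alpha p=1/(1-p)$. Then $v\ge u$, $v>1$ and $\alpha=v^2/(v-1)$. This function of $v$ decreases on $(1,2]$ and increases afterwards. Hence $\alpha\ge\psi(u)$, a contradiction. ∎

## C Proof for Theorem 1

### C.1 Upper bounds

Put $x_j=V(\tau_j)$. These numbers depend only on the input. By Lemma 1, the cost of epoch $j$ is at most the sum of its bids, and a bid $y_n$ with $n\ge1$ is placed only if $y_{n-1}\le x_j$.

In the randomized version, let $z=R_{j-1}\ln(x_j/x_{j-1})$. Every bid placed has $n+U\le z+1$, so the expected cost of the epoch is at most

$$\int_0^{z+1}x_{j-1}e^{s/R_{j-1}}\,ds=R_jx_j-R_{j-1}x_{j-1}.$$

In the deterministic version, let $q=D_{j-1}/(D_{j-1}-1)$. The last bid is at most $qx_j$, so the bids sum to at most

$$\frac q{q-1}(qx_j-x_{j-1})=D_jx_j-D_{j-1}x_{j-1}.$$

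The cost before $\tau_0$ is $x_0=R_0x_0\le D_0x_0$. There are at most $k$ epochs, so the sums telescope to at most $R_k\,\mathrm{OPT}$ and $D_k\,\mathrm{OPT}$.

### C.2 The hard setup

We treat randomized algorithms first. Fix a rational $\gamma\in(1,1.3]$, and define

$$u_0=0,\qquad u_j=\varphi(u_{j-1})/\gamma^3\ge1.$$

By continuity, $u_k\to R_k$ as $\gamma\downarrow1$. Let $Z_j$ be given by Lemma 2(a) for $u=u_{j-1}$ and $\alpha=\gamma^2u_j$. Choose an integer $h$ with $\gamma^h\ge\max_{j\le k}Z_j$, and set

$$n=kh,\quad b=\gamma^n,\quad K=k(n+1),\quad\beta=\frac{\gamma-1}{2k},\quad\Lambda=R_k\gamma b.$$

Then choose integers $N,Q\ge2$, in this order, with

$$N>\frac{b\Lambda}{\beta(\gamma-1)},\qquad\frac{NKb}{Q-1}\le\frac{\gamma-1}2.$$

**Items.** Stage $j\in\{1,\dots,k\}$ has $N$ *copies* $(j,a)$, except that stage 1 has only one. Each copy has one *block* for each level $\ell\in\{0,\dots,n\}$. This block has rank $r=r(j,\ell)=(j-1)(n+1)+\ell+1$ and consists of $Q^{K-r}$ unit-rent items.

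Put $t_r=bQ^{r+1-K}/(Q-1)$ for $0\le r\le K$. The *window* of a block of rank $r$ is $[t_{r-1},t_r)$. Renting the block throughout its window costs $b$. Renting it up to the start of its window costs $b/(Q-1)$.

**Prices.** For nonempty $S$, let

$$f(S)=\max\{\gamma^\ell:S\text{ meets a block of level }\ell\}+\beta\cdot\#\{\text{copies that }S\text{ meets}\}.$$

Both terms are weighted coverage functions, so $f$ is monotone and submodular.

**Inputs.** An input specifies levels $\ell_1\le\dots\le\ell_k$ and one *live* copy $(j,a_j)$ in each stage. Put $\tau_0=0$ and $\tau_j=t_{r(j,\ell_j)}$. The live copy of stage $j$ departs at $\tau_j$, and the other copies of that stage depart at $\tau_{j-1}$. There are exactly $k$ horizons.

Offline, buy in one purchase the blocks of level at most $\ell_j$ in the live copy of each stage $j$. Every other block departs no later than the start of its window. Therefore

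$$\mathrm{OPT}\le\gamma^{\ell_k}+k\beta+\frac{NKb}{Q-1}\le\gamma^{\ell_k}+\gamma-1\le\gamma^{\ell_k+1}.\tag{4}$$

### C.3 The online cost

We may assume that the algorithm is $R_k$-competitive on these inputs, since otherwise there is nothing to prove. By (4), its expected cost is then always at most $\Lambda$.

Draw the live copies independently and uniformly. Starting with $\ell_0=0$, we choose deterministic levels $\ell_{j-1}\le\ell_j\le jh$ such that

$$\mathbb E[\text{cost during }[0,\tau_j)]\ge u_j\gamma^{\ell_j}.\tag{5}$$

The left side does not depend on later levels. For $j=0$ the inequality is trivial. Assume it for $j-1$, and put $w=\gamma^{\ell_{j-1}}$.

Consider the run with $\ell_j=\dots=\ell_k=n$. For any $\ell\ge\ell_{j-1}$, it agrees with a run with $\ell_j=\ell$ strictly before time $t_{r(j,\ell)}$.

Let $E$ be the event that some item of the live copy of stage $j$ is bought before $\tau_{j-1}$. For $j=1$ this event is empty. For $j\ge2$, the run before $\tau_{j-1}$ is independent of $a_j$, and its purchases meet at most $\Lambda/\beta$ copies in expectation. Hence

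$$\Pr(E)\le\frac{\Lambda}{\beta N}\le\frac{\gamma-1}b.$$

We record two kinds of *payments* during $[\tau_{j-1},t_{r(j,n)})$:

- the price of each purchase;
- the rent $b$, over its window, of each block in the live copy of stage $j$ of which no item is owned during that window.

These are disjoint parts of the cost. Order them chronologically, placing a rent payment at the end of its window and before any purchase made at that instant.

Outside $E$, for every $\ell$ some payment of at least $\gamma^\ell$ is fully incurred during $[\tau_{j-1},t_{r(j,\ell)})$. Indeed, either an item of the live level-$\ell$ block is bought in that interval, or the block's rent $b$ is paid.

Keep the payments that are at least $w$ and exceed all earlier payments, and divide them by $w$. Since $b/w\ge\gamma^h\ge Z_j$, the result is a bid list for $Z_j$. On $E$, use the one-entry list $(b/w)$ instead. Only finitely many lists can occur, because $f$ takes finitely many values. For $x\in[1,Z_j]$ and any level $\ell$ with $\gamma^\ell\ge wx$, we obtain

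$$\mathbb E[\text{cost during }[\tau_{j-1},t_{r(j,\ell)})]\ge w\,\mathbb E\,c(x)-b\Pr(E).$$

Lemma 2(a) supplies $x\in[1,Z_j]$ with $u_{j-1}+\mathbb E\,c(x)>\gamma^2u_jx$. Let $\ell_j$ be the least integer with $\gamma^{\ell_j}\ge wx$. Then $\ell_{j-1}\le\ell_j\le\ell_{j-1}+h$ and $wx>\gamma^{\ell_j-1}$. The expected cost during $[0,\tau_j)$ is at least

$$w\big(u_{j-1}+\mathbb E\,c(x)\big)-(\gamma-1)\ \ge\ \gamma u_j\gamma^{\ell_j}-(\gamma-1)\ \ge\ u_j\gamma^{\ell_j}.$$

This proves (5). By (4) and (5), some fixed choice of live copies gives ratio at least $u_k/\gamma$, which tends to $R_k$ as $\gamma\downarrow1$.

For deterministic algorithms, replace $\varphi$ by $\psi$ and $R_k$ by $D_k$. For $j\ge2$, choose as $a_j$ a copy that no purchase before $\tau_{j-1}$ meets. One exists because $N>\Lambda/\beta$. The event $E$ then never occurs, the bid list is deterministic, and Lemma 2(b) applies. ∎

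## D Proof for Theorem 2

### D.1 Upper bounds

Suppose Algorithm 2 starts $n\ge1$ phases. (If it starts none, it is optimal.) Phases $1,\dots,n-1$ are complete. For such a phase $j$, let $\theta_j$ be the expiry of its bid and $S_j$ the set in Definition 1. Lemma 1 gives $\theta_j<t_{j+1}$. Put

$$d_j=t_{j+1}-t_j,\qquad h_j=\theta_j-t_j.$$

Let $\rho_j$ be the average rate of rent in phase $j$. The rent paid in the phase lies between $\varepsilon v_j$ and $2v_j$, so

$$\varepsilon v_j/d_j\le\rho_j\le2v_j/h_j.\tag{6}$$

The algorithm's rate of rent never increases, and it is positive throughout a complete phase. Thus

$$g(\mathcal M)\ge\rho_1\ge\dots\ge\rho_{n-1}\ge\min_ig_i.\tag{7}$$

Fix $\eta>0$. Call a complete phase $j$ *slow* if $v_{j+1}\le(1+\eta)v_j$, and *fast* otherwise.

**Proposition 1.** *If phases $j-1$ and $j$ are slow, then $\rho_j\le\kappa\rho_{j-1}$. Here $\kappa=2\eta/\varepsilon^2$ for subadditive prices and $\kappa=\eta^2/\varepsilon^2$ for submodular prices.*

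*Proof.* The concave function $P=P_{t_j}$ satisfies $P(t_j)=v_j$ and $P(\theta_j)=(1+\varepsilon)v_j$. Also $P(t_{j-1})\ge v_{j-1}$, because the horizons defining $P(t_{j-1})$ dominate those defining $V(t_{j-1})$. Comparing slopes and using (6),

$$\frac{\varepsilon v_j}{h_j}\le\frac{v_j-v_{j-1}}{d_{j-1}}\le\frac{\eta v_{j-1}}{d_{j-1}}\le\frac\eta\varepsilon\rho_{j-1}.\tag{8}$$

Together with (6), this proves the subadditive case.

Now let $f$ be submodular. For a vector $c$, write $F_c(S)=f(S)+c(\mathcal M\setminus S)$. Let $c\le c'\le c''$ be the vectors of total item rents in the problems defining $V(t_j)$, $V(\theta_j)$ and $P(\theta_j)$. The set $S=S_j$ minimizes $F_{c''}$. Let $S'$ minimize $F_{c'}$. Submodularity and $c'\le c''$ give

$$F_{c'}(S'\cap S)+F_{c''}(S'\cup S)\le F_{c'}(S')+F_{c''}(S).$$

Hence $S'\cap S$ also minimizes $F_{c'}$, and

$$V(\theta_j)=F_c(S'\cap S)+(c'-c)\big(\mathcal M\setminus(S'\cap S)\big)\ge v_j+(c'-c)(\mathcal M\setminus S).$$

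The last term is at least the algorithm's rent during $[t_j,\theta_j)$. That rent is therefore at most $v_{j+1}-v_j\le\eta v_j$. Since the rate of rent never increases, $\rho_j\le\eta v_j/h_j$. Now apply (8). ∎

Assume $\kappa<1$. By (7) and Proposition 1, at most $\ln W/\ln(1/\kappa)$ indices $j$ have both $j-1$ and $j$ slow. Every other index is $1$, $n$, a fast phase, or the successor of a fast phase. A fast phase satisfies

$$v_j+v_{j+1}\le(1+2/\eta)(v_{j+1}-v_j),$$

and these differences sum to at most $\mathrm{OPT}$. As every $v_j\le\mathrm{OPT}$,

$$\mathrm{ALG}\le v_1+(1+2\varepsilon)\sum_{j=1}^nv_j\le(1+2\varepsilon)\Big(\frac{\ln W}{\ln(1/\kappa)}+\frac2\eta+4\Big)\mathrm{OPT}.$$

Put $L=\ln W$, $\varepsilon=1/\ln L$ and $\eta=(\ln L)^2/L$. Then $2/\eta=o(L/\ln L)$. Moreover, $\kappa=2(\ln L)^4/L$ for subadditive prices and $\kappa=(\ln L)^6/L^2$ for submodular prices. Both upper bounds follow.

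### D.2 Proof of Lemma 3

Let $Q=N^2+1$. There are $k$ groups of items. Group 1 has one block, and each other group has $N$ blocks. A block of group $j$ has $n_j=Q^{k-j}$ items, so there are at most $2Q^{k-1}\le Q^k$ items in all.

A nonempty purchase costs a fee of $1$, plus a surcharge of $1/(Nn_j)$ for each item from group $j$. This price is monotone and submodular.

Put $t_0=0$ and $t_j=Q^{j+1-k}/N^2$ for $j\ge1$. Independently choose a uniformly random live block in each group. In group $j$, the live block departs at $t_j$ and the others depart at $t_{j-1}$. The dates and the numbers of departures do not depend on these choices. We have

$$n_jt_{j-1}\le1/N^2,\qquad n_j(t_j-t_{j-1})\ge1.$$

Buying all live blocks together costs $1+k/N$, and renting the other blocks costs at most $k/N$.

Fix an online algorithm. Let $X_j$ be the fraction of group $j$ bought before $t_{j-1}$, and let $Y_j$ be the corresponding fraction of its live block. Both are zero for $j=1$. The run before $t_{j-1}$ is independent of which block of group $j$ is live, so $\mathbb EY_j=\mathbb EX_j$. The surcharges on these early purchases from group $j$ total $X_j$.

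During $[t_{j-1},t_j)$, the algorithm either makes a purchase and pays the fee $1$, or pays rent at least $1-Y_j$. All these charges are disjoint. The expected cost is therefore at least $\sum_j\mathbb E(X_j+1-Y_j)=k$. ∎

### D.3 Proof of Lemma 4

Let $Q=C^2k+1$. Take a complete $C$-ary tree with depths $1,\dots,k$. Each node at depth $j$ is a block of $Q^{k-j}$ items, so there are at most $2Q^{k-1}\le Q^k$ items. Let $f(S)$ be the least number of root-to-leaf paths that cover all blocks met by $S$. This price is monotone and subadditive.

Put $t_0=0$ and $t_j=Q^{j+1-k}/(Q-1)$ for $j\ge1$. Draw a uniform root-to-leaf path $z_1,\dots,z_k$. A block departs at $t_j$ if its deepest ancestor on this path, possibly itself, is $z_j$. During $[t_{j-1},t_j)$, the active blocks are exactly the subtree of $z_j$.

Offline, buy the path for $1$. The off-path blocks departing at $t_j$ contain at most $\sum_{d\ge1}C^dQ^{k-j-d}\le2CQ^{k-j-1}$ items. Their rent is at most $2C/(Q-1)=2/(Ck)$. Thus $\mathrm{OPT}\le1+2/C$.

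Represent each online purchase by a fixed minimum cover, and charge $1$ to each of its paths. A path bought during $[t_{i-1},t_i)$ *serves* an index $j\ge i$ if it contains $z_j$. The run before $t_i$ depends only on $z_1,\dots,z_i$ and the algorithm's random bits. Given these, the path serves $j$ with probability at most $C^{i-j}$. It therefore serves at most $C/(C-1)$ indices in expectation.

If $j$ is not served, the block $z_j$ is rented until $t_j$, at cost at least $1$. Hence

$$k\le\frac C{C-1}\,\mathbb E[\text{prices}]+\mathbb E[\text{rent}],$$

which proves the lemma. ∎

### D.4 Choice of parameters

In Lemma 3 take $N=k\lceil\ln k\rceil$, and in Lemma 4 take $C=\lceil\ln k\rceil$. Both ratios are at least $(1-o(1))k$. The logarithms of the two size bounds are $(2+o(1))k\ln k$ and $(1+o(1))k\ln k$. Choosing the largest $k$ for which the size bound is at most $m$ completes the proof of Theorem 2. ∎

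## E Proof for Corollary 1

**Lower bound.** Apply Lemma 3 with $r\ge2$ groups and $N=r$. Replace each block by one item that carries the block's total rent and surcharge. The proof is unchanged. The new setup has at most $r^2$ items and spread at most $(r^2+1)^r$, and inputs with $r$ horizons force ratio $r/3$. Take the largest $r$ allowed by $k$, $m$ and $W$. If no $r\ge2$ is allowed, the trivial bound $1$ suffices.

**Upper bound.** Given Theorems 1 and 2, it remains to give a deterministic $O(\sqrt m)$-competitive algorithm. This also covers bounded $W$, since no setup has more than $W$ items.

Buy item $i$ alone at time $f(\{i\})/g_i$ if it is still active and unowned. In addition, put $v=V(t_*)$. Stage $j\ge1$ starts at the first time $t\ge t_*$ with $V(t)=2^{j-1}v$, and has budget $B=2^jv$. At the start of a stage, repeatedly buy any set of at least $\sqrt m$ unowned items whose price is at most $B$, until none remains. These bulk purchases cost at most $\sqrt m\,B$.

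Let $S$ be optimal for the input truncated at the end of the stage. Its price and the remaining rent total at most $B$. Items outside $S$ cost at most $2B$ in rent and single purchases during the stage, because a single purchase costs no more than the item's accumulated rent.

After the bulk purchases, fewer than $\sqrt m$ items of $S$ are unowned. Each of them costs at most $2f(\{i\})\le2B$. The stage therefore costs at most $(3\sqrt m+2)B$. The budgets sum to at most $4\,\mathrm{OPT}$, and the cost before $t_*$ is at most $\mathrm{OPT}$. The ratio is at most $12\sqrt m+9$. ∎
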